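\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Uniqueness and Multiplicity in Dynamic R\&D Competition with Strategic Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-stage R\&D competition of Song and Zhao, in which the first stage may be infeasible, exit is unobserved, and an intermediate solution can be concealed. For two identical firms and a project that is worth starting, the Nash equilibrium is unique among all mixed and asymmetric profiles if and only if the flow cost of research is at most one half of the total prize times the first-stage success rate. Above this level an asymmetric pure equilibrium always exists. Uniqueness extends to two firms with different rates and costs, provided each satisfies a corresponding cost bound. With $n$ identical firms and one half replaced by $1/n$, there is exactly one symmetric equilibrium, and it is in cutoff strategies. For every larger fraction below one, a symmetric cutoff equilibrium can fail to exist.
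\end{abstract}

\section{Introduction}

A firm that completes the uncertain first step of a project learns something its rivals would like to know. Think of several laboratories looking for a compound that binds to a new drug target, when nobody is sure that such a compound exists. The laboratory that finds one can claim it immediately, but then everyone may begin to develop a drug. It can also keep quiet and hope that the others lose heart, at the risk that one of them makes the same discovery. Each laboratory's disclosure policy thus depends on when the others will give up, and when they give up depends on how they read its silence. Does this circularity leave room for several outcomes? Can firms that start out identical end up in different roles?

Song and Zhao \cite{SZ} model this situation with two identical firms. Their main theorem identifies a unique equilibrium, in which firms first disclose, then withhold, and finally exit. Uniqueness there is within the class of symmetric pure profiles described by finitely many cutoffs, and it rests on three parameter assumptions, A1--A3. In this paper we allow arbitrary strategies, including random exit and delayed or random disclosure. Write $H$ for the success rate in a feasible first stage, $P$ for the sum of the two prizes, and $c$ for the flow cost. For identical firms we keep only A1, which says that the project is worth starting.

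We first determine exactly when the two-firm game has a unique Nash equilibrium: this is so if and only if $c\le HP/2$ (Theorems \ref{t1} and \ref{t2}). The region strictly contains the one covered by A1--A3. Outside it there is always a pure equilibrium in which one firm quits strictly before the other. The uniqueness result does not depend on the firms being alike. It holds for arbitrary firm-specific rates and costs, as long as each firm satisfies its own version of the cost bound.

The bound has a simple meaning. Under it, a firm would be willing to search even if it knew that its rival was already concealing a solution. Silence is then never encouraging, whatever the rival's strategy, and this is what rules out random exit. When the bound fails, a concealed rival success makes search unprofitable. The firm that is expected to stay longer conceals more, and its concealment helps drive the other firm out early.

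Secondly, we consider $n$ identical firms. If $c\le HP/n$, there is exactly one symmetric equilibrium, mixed strategies included, and it is in cutoff strategies. For every cost between $HP/n$ and $HP$ there are parameters at which no symmetric equilibrium has a deterministic exit date (Theorem \ref{t3}). Unequal firms and more than two firms are both proposed as extensions in \cite{SZ}. Finally, we compare every equilibrium of the game between two identical firms with research by a single firm.

Section 2 discusses earlier work and Section 3 sets up the game. The results are in Section 4, and Section 5 lists what remains open. The three theorems are proved in the appendices.

\section{Literature Review}

Uncertainty about the success rate in a multi-stage race was introduced by Choi \cite{Choi}, and delayed disclosure of intermediate results was studied by Bloch and Markowitz \cite{BM}. Learning from the absence of success is the basis of the exponential bandit model of Keller, Rady and Cripps \cite{KRC}. Dosis and Muthoo \cite{DM} apply it to a two-stage race. Moscarini and Squintani \cite{MS} and Awaya and Krishna \cite{AK} study exit from races in which firms have private signals about the project. Concealment of interim progress is analyzed in other race models by Kocourek \cite{Koc}, Kim and Poggi \cite{KP}, and Chatterjee, Das and Dong \cite{CDD}.

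The closest work is Song and Zhao \cite{SZ}. The model, the disclose-withhold-exit pattern, and the cutoff equations for two identical firms are theirs. So is the idea of working backwards from the observation that a firm conceals just before its rival quits. Our comparisons and numbering refer to their arXiv text; we have not had access to the journal version. We claim no novelty for the symmetric two-firm profiles themselves, including the one with no disclosure phase. Our contributions are uniqueness among all Nash equilibria, its exact boundary, and the uniqueness theorems for unequal firms and for $n$ firms.

The comparison between the cost and the flow value of an equal share of the prize also appears in contest design. Halac, Kartik and Liu \cite{HKL} use it to show that hiding successes and sharing the prize can induce more experimentation than a public winner-takes-all contest. Bimpikis, Ehsani and Mostagir \cite{BEM} study information design in a two-stage contest. In those papers a designer controls disclosure, whereas here the firms do.

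\section{Model}

\subsection{The R\&D Competition Game}

There are $n\ge2$ firms, time is continuous, and there is no discounting. Stage 1 is feasible with probability $\alpha\in(0,1)$. While firm $i$ \emph{searches}, it pays a flow cost $c_i>0$ and, if the stage is feasible, solves it at rate $H_i>0$. A searching firm may exit. Exit is final and unobserved. A firm that has privately solved stage 1 \emph{holds} the solution, and completes stage 2 at rate $\mu_i>0$ at no cost. Given feasibility, all arrivals are independent.

An \emph{announcement} is either a voluntary disclosure of the stage-1 solution or a completion of stage 2, which is public at once. At the first announcement, a prize $p_1>0$ is divided equally among the holders. After a disclosure, all firms that have not exited work on stage 2. The first to complete it receives $p_2>0$. If an exit and a disclosure fall on the same date, the exit comes first. With two identical firms this is the game of \cite{SZ}.

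Put $P=p_1+p_2$ and
\begin{gather*}
w_i=\frac{p_1}{n}+\frac{p_2\mu_i}{\sum_l\mu_l},\qquad k_i=\frac{1-\alpha}{\alpha}c_i,\\
a_i=H_iP-c_i,\qquad b_i=H_iw_i-c_i,\qquad h_i=a_i-b_i>0 .
\end{gather*}
Thus $w_i$ is firm $i$'s expected reward when every firm holds the solution. Our cost bound is $b_i\ge0$. For identical firms we drop subscripts, so that $b=HP/n-c$, and we write
\[
Y(d)=\int_0^dHe^{(H-\mu)s}\,ds .
\]
For identical firms we also use the first assumption of \cite{SZ}.

\medskip\noindent\textbf{A1.} $\alpha HP>c$, or equivalently $a>k$.\medskip

We do not impose their other two assumptions. A2 is $Hp_1>\mu p_2$. With $n=2$ and $\Delta=\frac1{H+\mu}\ln\frac{HP}{Hp_1-\mu p_2}$, A3 can be rearranged as
\[
a+bY(\Delta)\ge ce^{2H\Delta}.
\]
Since $a=c+2b$, this inequality forces $b>0$, that is, $c<HP/2$.

\subsection{Strategy, Information and Equilibrium}

Before the first announcement a firm sees only its own progress, and afterwards nothing is left to decide. A pure strategy is therefore an exit date $T_i\in[0,\infty]$, used if the firm is still searching then, together with a measurable rule that assigns a disclosure date $\delta_i(t)\in[t,\infty]$ to each success date $t$. In a mixed strategy both depend measurably on a private random variable, drawn independently across firms. The \textbf{cutoff strategy} $(\theta,T)$ discloses successes before $\theta$ at once, never discloses the others, and exits at $T$.

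An \textbf{equilibrium} is a Nash equilibrium in mixed strategies. In statements of uniqueness we disregard null sets, plans for successes that cannot occur, and the timing of disclosure once the exit dates of all rivals have been reached. None of these affects expected payoffs.

Fix the strategies of firm $i$'s rivals. From now on, probabilities are conditional on feasibility. Let $\tau_i$ be the date of the first rival announcement if $i$ itself stays silent. If the first announcement occurs when the set of holders is $K\ni i$, then $i$ expects
\begin{equation}\label{reward}
\frac{p_1}{|K|}+\frac{p_2\mu_i}{\sum_{l\in A}\mu_l}\ \ge\ w_i .
\end{equation}
For a disclosure, $A\supseteq K$ is the set of firms that have not exited. For a completion, $A=K$: here we average over the identity of the finisher, which is $l\in K$ with probability proportional to $\mu_l$. Let $\Pi_i(t,u)$ be the random variable (\ref{reward}) when $i$ succeeds at $t<\tau_i$ and plans to disclose at $u$. Define
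\[
W_i(t,u)=\E[\Pi_i(t,u);\,\tau_i>t],\qquad
V_i(t)=\sup_{u\in[t,\infty]}\E[H_i\Pi_i(t,u)-c_i;\,\tau_i>t].
\]
Two plans $u\le u'$ differ only if no announcement precedes $u$, so
\begin{equation}\label{cons}
W_i(t,u')-W_i(t,u)=e^{-\mu_i(u-t)}\,[W_i(u,u')-W_i(u,u)] .
\end{equation}

A searching firm also gains from a rival's disclosure. Let $B_i(dt)$ be the expected stage-2 reward that $i$, if still searching, obtains from the event that $\tau_i\in dt$ and the announcement is a disclosure. This measure has total mass at most $p_2$. The pure strategy $(T,\delta)$ yields $\alpha$ times
\[
U_i(T)-\int_0^TH_ie^{-H_it}\Big[\sup_uW_i(t,u)-W_i(t,\delta(t))\Big]dt ,
\]
where
\begin{equation}\label{U}
U_i(T)=\int_0^T\big[e^{-H_it}V_i(t)-k_i\big]dt+\int_{[0,T)}e^{-H_it}B_i(dt).
\end{equation}
The term $k_i$ accounts for the cost paid when stage 1 is infeasible. As $W_i$ is right-continuous in $u$, the supremum may be taken over rational $u$ and $u=\infty$, so measurable rules approach it uniformly. A strategy is therefore a best response if and only if, almost surely, $T_i$ maximizes $U_i$ and $\delta_i(t)$ maximizes $W_i(t,\cdot)$ for almost every $t<T_i$.

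The following lemma requires nothing of the rivals' strategies.

\begin{lem}\label{mono}
If $b_i\ge0$, then $V_i$ is nonnegative and nonincreasing.
\end{lem}

\begin{proof}
By (\ref{reward}), $H_i\Pi_i-c_i\ge b_i\ge0$. Take $t<t'\le u$. Use one Poisson process of rate $\mu_i$ for both success dates, and let $i$ complete stage 2 at its first point after the success. On $\{\tau_i>t'\}$ we have $\Pi_i(t,u)=\Pi_i(t',u)$ unless the process has a point in $(t,t']$. If it has one, then $\Pi_i(t,u)$ is (\ref{reward}) with $A=K$ at a date no later than $t'$. The set of holders only grows, so $\Pi_i(t,u)\ge\Pi_i(t',u)$. The event $\{t<\tau_i\le t'\}$ adds a nonnegative amount to the expectation at $t$. Taking suprema over $u$ gives $V_i(t)\ge V_i(t')$.
\end{proof}

\section{Results}

\subsection{Characterization of Unique Equilibrium}

We start from the last date at which a firm may be searching. Let $\bar T_i$ denote the essential supremum of $T_i$.

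\begin{lem}\label{exit}
In every equilibrium $\bar T_i<\infty$, and the following hold.
\begin{itemize}
\item[(a)] If $T$ maximizes $U_i$, then $B_i(\{T\})=0$. If in addition $V_i$ is continuous at $T$, then $e^{-H_iT}V_i(T)\le k_i$.
\item[(b)] Suppose $\bar T_i>0$ and $B_i$ vanishes on some interval $(\bar T_i-\varepsilon,\bar T_i)$. Then $e^{-H_it}V_i(t)\ge k_i$ at dates $t<\bar T_i$ arbitrarily close to $\bar T_i$. If also $b_i\ge0$, then $T_i=\bar T_i$ almost surely.
\end{itemize}
\end{lem}

\begin{proof}
We have $U_i(0)=0$ and $U_i(T)\le P+p_2-k_iT$, so optimal exit dates are bounded. If either claim in (a) failed, a slightly later exit would raise (\ref{U}).

If the first claim in (b) failed, $U_i$ would be strictly decreasing on some $[\bar T_i-\varepsilon',\bar T_i]$. No date in $(\bar T_i-\varepsilon',\bar T_i]$ would be optimal, contrary to the definition of $\bar T_i$. If $b_i\ge0$, the first claim and Lemma \ref{mono} give $e^{-H_it}V_i(t)>k_i$ for all $t<\bar T_i$. Then $U_i$ is strictly increasing on $[0,\bar T_i]$.
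\end{proof}

To apply part (b) we need to know that a rival is silent just before $\bar T_i$. For the rest of this subsection let $n=2$, and let $j$ be the rival of $i$. Let $r_j(t)$ be the probability that $j$ has not succeeded by $t$, let $x_j(t)=e^{-H_jt}\Pr(T_j>t)$ be the probability that it is searching, and let $y_j(t)$ be the probability that it holds the solution and has announced nothing. Put $q_i=p_2\mu_j/(\mu_i+\mu_j)$, so that $P-w_i=p_1/2+q_i$.

A holder whose rival also holds gets $w_i$ whatever it does. A holder whose rival has not succeeded gets $P$, except that it loses $P-w_i$ if the rival catches up first, and loses $q_i$ if it discloses to a searching rival. Hence $W_i(t,u)=Pr_j(t)+w_iy_j(t)-\ell_i(t,u)$, where
\[
\ell_i(t,u)=(P-w_i)\int_t^uH_jx_j(s)e^{-\mu_i(s-t)}ds+q_ix_j(u)e^{-\mu_i(u-t)} .
\]
Since $\Pr(\tau_i>t)=r_j(t)+y_j(t)$,
\begin{equation}\label{V}
V_i(t)=a_ir_j(t)+b_iy_j(t)-H_i\inf_u\ell_i(t,u).
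\end{equation}
Define $\Delta_i>0$ by
\begin{equation}\label{Delta}
(P-w_i)\int_0^{\Delta_i}H_je^{-(H_j+\mu_i)s}ds=q_i ,
\end{equation}
with $\Delta_i=\infty$ if there is no finite solution. It is finite exactly when $H_jp_1/2>\mu_iq_i$. For identical firms this condition is A2, and $\Delta_i$ is then the number $\Delta$ of Section 3.1. Finally, set
\[
\psi_i(s)=e^{-\mu_is}\mathbf 1\{s<\Delta_i\},\qquad L_i(d)=\int_0^{d^+}H_je^{-H_js}\psi_i(s)\,ds .
\]

\begin{lem}\label{silent}
If $\bar T_j<\infty$, every disclosure date $u\in(\bar T_j-\Delta_i,\bar T_j)$ is strictly worse for firm $i$ than never disclosing.
\end{lem}

\begin{proof}
We have $x_j(u)>0$, and $x_j(s)\le x_j(u)e^{-H_j(s-u)}\mathbf 1\{s<\bar T_j\}$ for $s\ge u$. By the definition of $\Delta_i$, this gives $\ell_i(u,\infty)<q_ix_j(u)=\ell_i(u,u)$. Now apply (\ref{cons}).
\end{proof}

Under the cost bound, Lemmas \ref{exit} and \ref{silent} make both exit dates deterministic. A deterministic exit date in turn determines the rival's disclosure policy.

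\begin{lem}\label{disc}
Let $T_j$ be finite and deterministic, and put $\theta_i=(T_j-\Delta_i)^+$. After a success at $t<\theta_i$, immediate disclosure is the only optimal plan. After a success at $t\ge\theta_i$, never disclosing is optimal, and if $t>\theta_i$ no date before $T_j$ is optimal. Moreover,
\[
H_i\inf_u\ell_i(t,u)=h_ie^{-H_jt}L_i(T_j-t).
\]
\end{lem}

\begin{proof}
For $t\ge T_j$ the loss is zero. For $t<T_j$,
\[
e^{H_jt}\ell_i(t,u)=
\begin{cases}
q_i+(H_jp_1/2-\mu_iq_i)\int_0^{u-t}e^{-(H_j+\mu_i)s}ds,&u<T_j,\\[3pt]
(P-w_i)\int_0^{T_j-t}H_je^{-(H_j+\mu_i)s}ds,&u\ge T_j.
\end{cases}
\]
If $t<\theta_i$, then $\Delta_i$ is finite and this exceeds $q_i$ for every $u>t$. If $t>\theta_i$, Lemma \ref{silent} applies to every $u\in[t,T_j)$. At $t=\theta_i$, either that lemma applies again or $u=t$ and $u=\infty$ are both optimal. The formula for the infimum follows from (\ref{Delta}).
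\end{proof}

It remains to find the exit dates. Define
\begin{gather}
g_i(z)=\begin{cases}b_i\psi_j(-z),&z<0,\\ a_i-h_i\psi_i(z),&z\ge0,\end{cases}\notag\\
F_i(T_i,T_j)=a_ie^{-H_jT_j}+\int_0^{T_j}H_je^{-H_js}g_i(s-T_i)\,ds .\label{F}
\end{gather}

\begin{lem}\label{foc}
In every two-firm equilibrium with deterministic exit dates, the firms use the cutoff strategies $(\theta_i,T_i)$, and for $i=1,2$,
\begin{equation}\label{E}
e^{-H_iT_i}F_i(T_i,T_j)\le k_i,\quad\text{with equality if }T_i>0 .
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{disc}. By Lemma \ref{exit}(a), firm $j$ discloses at the date $T_i$ with probability zero. So $y_j$ and $V_i$ are continuous at $T_i$, and
\[
y_j(T_i)=\int_0^{T_i\wedge T_j}H_je^{-H_js}\psi_j(T_i-s)\,ds,\qquad r_j(T_i)=e^{-H_j(T_i\wedge T_j)}.
\]
Substituting these and Lemma \ref{disc} into (\ref{V}) gives $V_i(T_i)=F_i(T_i,T_j)$. Lemma \ref{exit}(a) yields the inequality. When $T_i>0$, Lemmas \ref{silent} and \ref{exit}(b) yield the reverse inequality.
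\end{proof}

We can now state the first theorem.

\begin{thm}\label{t1}
Let $n=2$ and $c_i\le H_iw_i$ for both firms, which may differ in $H_i$, $\mu_i$ and $c_i$. Then (\ref{E}) has exactly one solution $(T_1,T_2)\in[0,\infty)^2$, and the game has a unique equilibrium. In it, firm $i$
\begin{align*}
&\text{discloses at once a solution found before }\theta_i=(T_j-\Delta_i)^+,\\
&\text{withholds a solution found later, and}\\
&\text{exits at }T_i\text{ if it is still searching.}
\end{align*}
These strategies are also optimal in every continuation. If the firms are identical and A1 holds, then $T_1=T_2=T>0$, where $ke^{2HT}=a+bY(T\wedge\Delta)$.
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

A firm's withholding window is measured back from its \emph{rival's} exit date. With unequal firms the window may begin after the firm's own exit, in which case that firm discloses everything it finds.

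\subsection{High Costs and Asymmetric Equilibria}

For identical firms, the cost bound in Theorem \ref{t1} cannot be relaxed at any value of the other parameters.

\begin{thm}\label{t2}
Consider two identical firms and assume A1. If $c>HP/2$, then (\ref{E}) has a solution with $T_1<T_2$, and for every such solution the cutoff strategies $(\theta_i,T_i)$ form an equilibrium. Consequently, the game has a pure equilibrium at every cost allowed by A1, and its equilibrium is unique if and only if $c\le HP/2$.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

In these equilibria $\theta_2\le\theta_1$, so the more persistent firm is also the more secretive. Lemma \ref{mono} is not available here, and the main work is to show that the exit conditions nevertheless identify global optima.

\subsection{More than Two Firms}

With three or more firms, disclosure decisions interact directly. A further success dilutes the first prize less when several firms already share it, so concealment by some firms can make concealment more attractive to others. Rounds of concealment that end in simultaneous disclosure must therefore be ruled out.

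Let the firms be identical. A rival that searches until $d$ and never discloses has not completed stage 2 by date $t$ with probability
\[
\varphi_d(t)=1-\int_0^{t\wedge d}He^{-Hs}\big(1-e^{-\mu(t-s)}\big)ds .
\]
Against $n-1$ such rivals, a firm that holds from date $0$ and never discloses expects $P\,\E[1/|K|]$. This is $P$ times its probability of finishing first. Its gain over immediate disclosure is thus
\[
Q(d)=P\int_0^\infty\mu e^{-\mu t}\varphi_d(t)^{n-1}dt-p_1-\frac{p_2}n .
\]
The function $Q$ is continuous and strictly decreasing, with $Q(0)>0$. Let $\Delta^{(n)}$ be its zero, or $\infty$ if it has none. Then $\Delta^{(2)}=\Delta$. Define also
\[
S(\rho)=\sum_{m=0}^{n-1}\binom{n-1}{m}\Big(\frac{HP}{m+1}-c\Big)\rho^m .
\]

\begin{thm}\label{t3}
Consider $n\ge2$ identical firms and assume A1.
\begin{itemize}
\item[(a)] If $c\le HP/n$, there is exactly one symmetric equilibrium. It consists of the cutoff strategy $((T-\Delta^{(n)})^+,T)$, where $T>0$ is the unique solution of
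\begin{equation}\label{En}
ke^{nHT}=S\big(Y(T\wedge\Delta^{(n)})\big).
\end{equation}
\item[(b)] Suppose $HP/n<c<HP$ and $\mu\le H$. There is a finite $D$, depending only on $n,H,\mu,P,c$, such that if $\Delta^{(n)}\ge D$ and $\alpha$ is close enough to $1$, no symmetric equilibrium has a deterministic exit date.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix C.
\end{proof}

For $d>0$ the probability of finishing first lies in $(1/n,1)$. So $\Delta^{(n)}$ takes every finite positive value as the split of $P$ between the stages varies, and part (b) is not vacuous. For $n=2$ it includes parameters that satisfy A1 and A2. The theorem of \cite{SZ} would therefore be false if A3 were simply deleted.

\subsection{Welfare Analysis}

As in \cite{SZ}, we measure welfare by the probability that the project is completed. Under A1 a single firm searches until $t^*=H^{-1}\ln(a/k)$, and fails on a feasible project with probability $k/a$. Proposition 1 of \cite{SZ} compares this with the symmetric two-firm cutoff profile. The next result covers all two-firm equilibria.

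\begin{prop}
Let the firms be identical and assume A1. Relative to a single firm, welfare in every two-firm equilibrium is strictly higher if $c<HP/2$, equal if $c=HP/2$, and weakly lower if $c>HP/2$. For $n\ge3$ and $c\le HP/n$, welfare is strictly higher in the symmetric equilibrium.
\end{prop}

\begin{proof}
If $c\le HP/n$, Theorems \ref{t1} and \ref{t3} give the failure probability $e^{-nHT}=k/S(\rho)$ for some $\rho>0$. The polynomial $S$ has constant term $a$ and nonnegative coefficients. It is constant only when $n=2$ and $c=HP/2$.

Let $n=2$ and $b<0$, and label the firms so that $\bar T_2\ge\bar T_1$. If $\bar T_2=0$ there is nothing to prove. Otherwise (\ref{V}) gives $V_2\le ar_1$, and Lemmas \ref{silent} and \ref{exit}(b) give $e^{-H\bar T_2}ar_1(\bar T_2)\ge k$. The failure probability is
\[
\E[e^{-HT_1}]\,\E[e^{-HT_2}]\ge r_1(\bar T_2)e^{-H\bar T_2}\ge k/a .\qedhere
\]
\end{proof}

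\noindent\textbf{Numerical Example}

Take the first example of \cite{SZ}: $H=1$, $\mu=0.5$, $\alpha=0.8$, $c=0.8$, $p_1=1$ and $p_2=0.2$. Then $\Delta\approx0.192$ and $t^*=\ln2\approx0.693$. They report a symmetric exit date of $0.294$, which gives less research than a single firm would do.

By Theorem \ref{t2} there is also an equilibrium with
\[
2e^{2T_1}+4e^{T_1/2}=7,\qquad T_2=\ln2-T_1,
\]
that is, $T_1\approx0.1485$ and $T_2\approx0.5446$. Firm 1 discloses every solution it finds and firm 2 discloses none. Total search time is exactly $t^*$, so competition causes no welfare loss in this equilibrium. The weak inequality in the proposition therefore cannot be made strict.

\section{Conclusion}

For two identical firms and a project worth starting, a single comparison decides whether the disclosure game has a unique equilibrium: the cost of search must not exceed the flow value of half the total prize. Analogous bounds give uniqueness for two unequal firms, and uniqueness of the symmetric equilibrium for any number of identical firms.

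Two questions are left open. We have not excluded asymmetric equilibria when $n\ge3$ and $c\le HP/n$. Nor have we classified the mixed equilibria at high costs, where by Theorem \ref{t3}(b) symmetric play can be incompatible with a deterministic exit date.

\appendix

\section{Proof of Theorem \ref{t1}}

By Lemmas \ref{exit} and \ref{silent}, exit dates are deterministic in every equilibrium. By Lemma \ref{foc}, every equilibrium is then a cutoff profile that solves (\ref{E}). We show in four parts that (\ref{E}) has exactly one solution and that this solution is an equilibrium.

\medskip\noindent\textbf{Part I: properties of $F_i$.} Since $b_i\ge0$, the function $g_i$ is nondecreasing, takes values in $[0,a_i]$, and is positive on $(0,\infty)$. Write $F_i(T_i,T_j)=\E f(\sigma)$, where $\sigma$ is exponential with rate $H_j$ and
\[
f(s)=g_i(s-T_i)\ \text{ for } s<T_j,\qquad f(s)=a_i\ \text{ for } s\ge T_j .
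\]
The function $f$ is nondecreasing on $\mathbb R$. Raising both dates by $\varepsilon$ replaces $f(\sigma)$ by $f(\sigma-\varepsilon)$. Hence:
\begin{itemize}
\item[(i)] $F_i$ is positive, continuous and nonincreasing in $T_i$, and $F_i(T_i+\varepsilon,T_j+\varepsilon)\le F_i(T_i,T_j)$ for $\varepsilon\ge0$.
\end{itemize}
Next put
\[
R_i(T_i,T_j)=e^{H_jT_j}F_i(T_i,T_j)=a_i+\int_0^{T_j}H_je^{H_j(T_j-s)}g_i(s-T_i)\,ds .
\]
From this expression:
\begin{itemize}
\item[(ii)] $R_i$ is nonincreasing in $T_i$ and nondecreasing in $T_j$. Moreover $R_i(T_i,T_j')<R_i(T_i,T_j)$ whenever $T_j>\max\{T_j',T_i\}$.
\end{itemize}
With $Z=H_1T_1+H_2T_2$, condition (\ref{E}) reads $R_i\le k_ie^Z$, with equality if $T_i>0$.

\medskip\noindent\textbf{Part II: a solution exists.} By (i), $e^{-H_iT_i}F_i$ is continuous, strictly decreasing in $T_i$, and at most $a_ie^{-H_iT_i}$. So firm $i$'s condition has a unique solution $T_i=\beta_i(T_j)$, and $\beta_i$ is continuous and bounded. By the intermediate value theorem, $\beta_1\circ\beta_2$ has a fixed point.

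\medskip\noindent\textbf{Part III: the solution is unique.} Let $(T_1,T_2)$ and $(T_1',T_2')$ be distinct solutions, and put $\varepsilon_i=T_i'-T_i$. After exchanging the solutions or the firms, there are two cases.

Suppose $\varepsilon_1\ge\varepsilon_2\ge0$ and $\varepsilon_1>0$. By (i), $F_1(T_1',T_2')\le F_1(T_1,T_2)$, so $e^{-H_1T_1'}F_1(T_1',T_2')<k_1$. This contradicts $T_1'>0$.

Suppose $\varepsilon_1>0>\varepsilon_2$. Then $T_1'>0$ and $T_2>0$, and (ii) gives
\begin{align*}
k_1e^{Z'}&=R_1(T_1',T_2')\le R_1(T_1,T_2')\le R_1(T_1,T_2)\le k_1e^{Z},\\
k_2e^{Z}&=R_2(T_2,T_1)\le R_2(T_2',T_1)\le R_2(T_2',T_1')\le k_2e^{Z'}.
\end{align*}
Thus $Z=Z'$ and equality holds throughout. If $T_2>T_1$, the middle inequality in the first line is strict. If $T_2\le T_1$, then $T_1'>T_2'$ and the middle inequality in the second line is strict. Either way we have a contradiction.

\medskip\noindent\textbf{Part IV: the solution is an equilibrium.} Let the firms use the cutoff strategies $(\theta_i,T_i)$. Their disclosure rules are optimal by Lemma \ref{disc}. As in Lemma \ref{foc}, $V_i(T_i)=F_i(T_i,T_j)$. By (\ref{E}) and Lemma \ref{mono}, $e^{-H_it}V_i(t)-k_i$ is positive for $t<T_i$ and negative for $t>T_i$. The measure $B_i$ has no atoms and is carried by $[0,\theta_j]\subseteq[0,T_i]$. So $U_i$ increases up to $T_i$ and decreases afterwards.

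For a firm still searching at any date $t$, the continuation payoff from exiting at $T\ge t$ is a positive multiple of $U_i(T)-U_i(t)$. It is maximized at $\max\{t,T_i\}$. A holder's continuation problem is covered by Lemma \ref{disc} and (\ref{cons}).

For identical firms, uniqueness forces $T_1=T_2=T$, and $F(T,T)=e^{-HT}[a+bY(T\wedge\Delta)]$. A1 excludes $T=0$. \qed

\section{Proof of Theorem \ref{t2}}

Here $b<0$ and $a>k>0$.

\medskip\noindent\textbf{Part I: an asymmetric solution exists.} For $T_1=T$ and $T_2=T+d$ with $d>0$, condition (\ref{E}) becomes
\begin{align}
a+bY(T\wedge\Delta)-hL(d)&\le ke^{2HT},\quad\text{with equality if }T>0,\label{B1}\\
a+be^{-\mu d}Y\big(T\wedge(\Delta-d)^+\big)&=ke^{2HT+Hd}.\label{B2}
\end{align}
The left side of (\ref{B2}) is nonincreasing in $T$ and equals $a$ at $T=0$. So for each $d\in[0,t^*]$ the equation has a unique solution $T(d)\ge0$. This solution is continuous in $d$, and $T(t^*)=0$.

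Let $\Phi(d)$ be the left side of (\ref{B1}) minus its right side, at $T=T(d)$. Substituting for $ke^{2HT}$ from (\ref{B2}) and using $b<0$,
\[
\Phi(d)\le a(1-e^{-Hd})-hL(d)=bHd+o(d)\qquad(d\downarrow0).
\]
So $\Phi(d)<0$ for small $d>0$. If $\Phi(t^*)\le0$, take $d=t^*$. Otherwise take a zero of $\Phi$ in $(0,t^*)$. In both cases (\ref{B1}) and (\ref{B2}) hold.

\medskip
Now fix any solution with $T_1<T_2$, together with its cutoff profile. The disclosure rules are optimal by Lemma \ref{disc}. Each $B_i$ has no atoms and is carried by $[0,T_i]$. It therefore suffices to show that
\[
m_i(t)=V_i(t)-ke^{Ht}=ae^{-H(t\wedge T_j)}+by_j(t)-he^{-Ht}L(T_j-t)-ke^{Ht}
\]
is positive on $[0,T_i)$ and negative on $(T_i,\infty)$. Note that $y_1\le y_2$, because $\theta_2\le\theta_1$ and $T_1<T_2$.

\medskip\noindent\textbf{Part II: firm 1 before $T_2$.} For $t<T_2$ put
\[
M(t)=e^{Ht}m_1(t)=a+bY\big((t-\theta_2)^+\big)-hL(T_2-t)-ke^{2Ht}.
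\]
We claim that if $M(t)\ge0$ for some $t\in[T_1,T_2)$, then $M>0$ on $[0,t)$.

Let $z=T_2-t$. Since $t-\theta_2\ge T_1\wedge\Delta$, equation (\ref{B2}) gives
\[
a+bY(t-\theta_2)\le ke^{H(T_1+T_2)}\le ke^{2Ht}e^{Hz}.
\]
Thus $M(t)\ge0$ implies $hL(z)\le ke^{2Ht}(e^{Hz}-1)$. As $\psi$ is nonincreasing, $L(z)\ge\psi(z)(1-e^{-Hz})$, and therefore $h\psi(z)e^{-Hz}\le ke^{2Ht}$. For $0<u\le t$ it follows that
\[
h[L(z+u)-L(z)]\le h\psi(z)e^{-Hz}(1-e^{-Hu})\le ke^{2Ht}(1-e^{-Hu}).
\]
The term of $M$ that contains $b$ is nonincreasing in time. Hence
\[
M(t-u)-M(t)\ge ke^{2Ht}\big(e^{-Hu}-e^{-2Hu}\big)>0,
\]
which proves the claim.

By (\ref{B1}), $M(T_1)\le0$, so the claim gives $M<0$ on $(T_1,T_2)$. If $T_1>0$, then $M(T_1)=0$, and the claim gives $M>0$ on $[0,T_1)$.

\medskip\noindent\textbf{Part III: firm 2.} For $t\le T_1$,
\[
m_2(t)-m_1(t)=b\,[y_1(t)-y_2(t)]+he^{-Ht}[L(T_2-t)-L(T_1-t)]\ge0,
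\]
with strict inequality at $t=T_1$. So $m_2>0$ on $[0,T_1]$ when $T_1>0$. When $T_1=0$, we have $m_2(0)=a-k>0$. For $t\ge T_1$,
\[
m_2(t)=ae^{-HT_1}+by_1(T_1)e^{-\mu(t-T_1)}-ke^{Ht}.
\]
This function is strictly concave, positive at $T_1$, and zero at $T_2$ by (\ref{B2}). It is therefore positive before $T_2$ and negative afterwards.

\medskip\noindent\textbf{Part IV: firm 1 after $T_2$.} For $t\ge T_2$,
\[
m_1(t)-m_2(t)=a(e^{-HT_2}-e^{-HT_1})+b\,[y_2(t)-y_1(t)]<0,
\]
so $m_1(t)<0$. The profile is thus an equilibrium. Exchanging the firms gives a second one. Together with Theorem \ref{t1}, this proves the last sentence of the theorem. \qed

\section{Proof of Theorem \ref{t3}}

Parts I--III do not use any bound on $c$ other than A1.

\medskip\noindent\textbf{Part I: silence before the last exit date.} Consider a symmetric equilibrium, and let $\bar T$ be the common essential supremum of the exit dates. If $\bar T=0$, then $V\equiv a>k$, contrary to Lemma \ref{exit}(a). So $\bar T>0$.

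Fix $u<\bar T$, and let $x(u)>0$ be the probability that a given rival is searching at $u$. For a holder at $u$, compare never disclosing with disclosing now. If no rival succeeds after $u$, then $K$ in (\ref{reward}) stays fixed and $A$ can only shrink, so never disclosing is weakly better. It is better by at least $p_2/2$ if, in addition, no rival has succeeded by $u$ and some rival is searching at $u$. This last event has probability at least $x(u)e^{-(n-2)H\bar T}$. The probability that some rival succeeds after $u$ is at most $(n-1)Hx(u)(\bar T-u)$. Rewards lie in $[0,P]$, so
\[
W(u,\infty)-W(u,u)\ge x(u)\Big[\frac{p_2}2e^{-(n-2)H\bar T}-2P(n-1)H(\bar T-u)\Big].
\]
The right side is positive for $u$ near $\bar T$. By (\ref{cons}), nobody discloses in some interval $(\bar T-\varepsilon,\bar T)$.

\medskip\noindent\textbf{Part II: the holder's problem.} Suppose the rivals use a common strategy with a deterministic exit date $T>0$. Let $y(t)$ be the probability that a given rival holds the solution and has announced nothing by $t$, and put $\rho(t)=e^{Ht}y(t)$ for $t<T$. Then $\rho(0)=0$, and $\rho$ has no upward jumps. In the absence of disclosure, $\rho$ solves $\rho'=H+(H-\mu)\rho$, as $Y$ does. Hence, for $s\le t<T$,
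\begin{equation}\label{rho}
\rho(s)=Y(\sigma)\quad\Longrightarrow\quad\rho(t)\le Y(\sigma+t-s),
\end{equation}
with equality if there is no disclosure in $(s,t]$.

Before $T$, when $m$ rivals hold, a disclosure by anyone gives each holder $p_1/(m+1)+p_2/n$. A further success arrives at rate $(n-1-m)H$ and lowers this amount by $p_1/((m+1)(m+2))$. A completion arrives at rate $(m+1)\mu$ and raises it by $p_2(\frac1{m+1}-\frac1n)$. Reaching $T$ in silence raises it by the same amount as a completion does. Define
\begin{align*}
\gamma(\rho)&=\sum_{m=0}^{n-2}\binom{n-1}m(n-1-m)\Big[\frac{\mu p_2}n-\frac{Hp_1}{(m+1)(m+2)}\Big]\rho^m,\\
\zeta(\rho)&=p_2\sum_{m=0}^{n-1}\binom{n-1}m\Big(\frac1{m+1}-\frac1n\Big)\rho^m>0 .
\end{align*}
Consider a firm that succeeds at $t$ and withholds. The probability that at $s\in(t,T)$ nothing has been announced and exactly $m$ rivals hold is $e^{-\mu(s-t)}e^{-(n-1)Hs}\binom{n-1}m\rho(s)^m$. Adding up the expected changes, we get for $t<T$
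\[
W(t,u)-W(t,t)=e^{\mu t}[v(u)-v(t)],
\]
where, with $\nu=\mu+(n-1)H$,
\[
v(u)=\int_0^{u\wedge T}e^{-\nu s}\gamma(\rho(s))\,ds+\mathbf 1\{u\ge T\}\,e^{-\nu T}\zeta(\rho(T-)).
\]
So a holder at $t$ maximizes $v$ over $[t,\infty]$. The function $v$ is continuous on $[0,T)$.

Put $\Gamma(d)=\int_0^de^{-\nu s}\gamma(Y(s))\,ds$. Applying the formula to rivals who never disclose and exit at $d$ gives
\begin{equation}\label{QG}
Q(d)=\Gamma(d)+e^{-\nu d}\zeta(Y(d))>\Gamma(d).
\end{equation}
The bracket in $\gamma$ increases with $m$. Let $m_0$ be the first index at which it is nonnegative, or $n-1$ if there is none. Then $\gamma(\rho)/\rho^{m_0}$ is nondecreasing on $(0,\infty)$. So $\Gamma$ is first strictly decreasing and then nondecreasing, where either phase may be empty. In particular,
\begin{equation}\label{qc}
\Gamma(\sigma)\le\max\{0,\Gamma(d)\}\qquad(0\le\sigma\le d).
\end{equation}
If $\Delta^{(n)}<\infty$, then (\ref{QG}) gives $\Gamma(d)<0$ for all large $d$. The bracket must then be negative at $m=0$, and we conclude that
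\begin{equation}\label{neg}
\Delta^{(n)}<\infty\quad\Longrightarrow\quad\gamma(0)<0\ \text{ and }\ \Gamma<0\text{ on }(0,\infty).
\end{equation}

\medskip\noindent\textbf{Part III: the disclosure cutoff.} Consider a symmetric equilibrium with deterministic exit date $T$. We show that it uses the cutoff $(T-\Delta^{(n)})^+$. Let $\mathcal D$ be the support of the distribution of a firm's disclosure dates before $T$. By Part I it is a compact subset of $[0,T)$. Optimality and the continuity of $v$ give
\begin{equation}\label{opt}
v(u)\ge v(u')\qquad\text{for all }u\in\mathcal D,\ u'\ge u .
\end{equation}

If $\mathcal D$ is empty, then $\rho=Y$, and successes arbitrarily close to $0$ are withheld until $T$. So $Q(T)=v(T)-v(0)\ge0$, that is, $T\le\Delta^{(n)}$. The cutoff is $0$, as claimed.

Otherwise let $\theta=\max\mathcal D$. By (\ref{rho}), $\rho(\theta)=Y(\sigma)$ for some $\sigma\in[0,\theta]$. With $d=\sigma+T-\theta$,
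\begin{equation}\label{last}
0\ge v(T)-v(\theta)=e^{-\nu(\theta-\sigma)}[Q(d)-\Gamma(\sigma)].
\end{equation}
Thus $\Gamma(\sigma)\ge Q(d)>\Gamma(d)$. By (\ref{qc}), $\Gamma(\sigma)\le0$, so $Q(d)\le0$. Hence $\Delta^{(n)}<\infty$ and (\ref{neg}) applies.

Let $s=\inf\{t:\rho(t)>0\}$. Then $s\le\theta$ and $\rho(s)=0$. Suppose that $s<\theta$. By (\ref{rho}) and $\gamma(0)<0$, the function $v$ is strictly decreasing on some interval $[s,s+\eta]$ with $s+\eta<\theta$. By (\ref{opt}), $\mathcal D$ does not meet $[s,s+\eta)$. Let $s'\ge s+\eta$ be the first point of $\mathcal D$ after $s$. There is no disclosure in $(s,s')$, so
\[
v(u)-v(s)=e^{-\nu s}\Gamma(u-s)<0\qquad(s<u\le s').
\]
By (\ref{opt}), $v(u)\le v(s')$ for $u\ge s'$. Therefore $\sup_{u\ge s+\eta}v(u)<v(s)$. Immediate disclosure is then the only optimal plan for every success slightly after $s$. This contradicts the fact that $\mathcal D$ does not meet $[s,s+\eta)$.

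Hence $s=\theta$. So $\rho=0$ on $[0,\theta]$, which means that almost every success before $\theta$ is disclosed at once, and $\sigma=0$. Successes just after $\theta$ are withheld until $T$, so $v(T)\ge v(\theta)$. With (\ref{last}) this gives $Q(T-\theta)=0$, that is, $\theta=T-\Delta^{(n)}$.

Conversely, take any $T>0$ and let the rivals use the cutoff $\theta=(T-\Delta^{(n)})^+$. Then $Q(T-\theta)\ge0$. For $u\in[\theta,T)$, (\ref{QG}) and (\ref{qc}) give
\[
v(T)-v(u)=e^{-\nu\theta}[Q(T-\theta)-\Gamma(u-\theta)]\ge0 .
\]
So never disclosing is optimal from $\theta$ on. If $\theta>0$, then $v(T)=v(\theta)$, and $v$ is strictly decreasing on $[0,\theta]$ by (\ref{neg}). So immediate disclosure is optimal before $\theta$.

It follows that $V(t)=\E[H\Pi(t,\infty)-c;\,\tau>t]$ for $t\ge\theta$. In equilibrium $\tau$ has no atom at $T$, by Lemma \ref{exit}(a), and the same is true under the cutoff strategy. The coupling of Lemma \ref{mono} then shows that $V$ is continuous at $T$, with
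\begin{equation}\label{VT}
V(T)=e^{-(n-1)HT}S\big(Y(T\wedge\Delta^{(n)})\big).
\end{equation}
By Part I and Lemma \ref{exit}, every symmetric equilibrium with a deterministic exit date satisfies (\ref{En}).

\medskip\noindent\textbf{Part IV: proof of (a).} Let $b\ge0$. By Part I and Lemma \ref{exit}(b), the exit date in any symmetric equilibrium is deterministic. By Part III, the equilibrium has the stated form.

The right side of (\ref{VT}) is positive and continuous in $T$. It is decreasing for $T\ge\Delta^{(n)}$. For $T\le\Delta^{(n)}$ it equals
\[
\E\Big[\frac{HP}{1+J_T}-c\,;\ \text{no rival has completed stage 2 by }T\Big],
\]
where $J_T$ counts the successes by $T$ among $n-1$ rivals who never exit or disclose. The random variable inside is nonnegative and nonincreasing in $T$ along every path. So $e^{-nHT}S(Y(T\wedge\Delta^{(n)}))$ decreases strictly from $a>k$ to $0$, and (\ref{En}) has exactly one solution.

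At this solution the disclosure rule is optimal by Part III. By (\ref{VT}) and Lemma \ref{mono}, $e^{-Ht}V(t)-k$ is positive before $T$ and negative afterwards. The measure $B$ is carried by $[0,\theta]$, so exit at $T$ is optimal.

\medskip\noindent\textbf{Part V: proof of (b).} We have
\[
\frac{S(\rho)}{(1+\rho)^{n-1}}=HP\int_0^1\Big(\frac{1+\rho z}{1+\rho}\Big)^{n-1}dz-c .
\]
This function of $\rho$ has a strictly negative derivative and falls from $a>0$ to $b<0$. So $S$ has a single positive zero $\rho_0$, is positive exactly on $[0,\rho_0)$, and satisfies $S'(\rho_0)<0$. Since $\mu\le H$, the function $Y$ is unbounded, and we define $D$ by $Y(D)=\rho_0$.

Suppose that $\Delta^{(n)}\ge D$ and that a symmetric equilibrium has a deterministic exit date $T$. By (\ref{En}), $T\wedge\Delta^{(n)}<D$. Hence $T<D$, and nobody discloses before $T$. Moreover $0<S(Y(T))\le ke^{nHD}$. As $\alpha\to1$ we have $k\to0$, so every such $T$ tends to $D$.

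Compare success at $t<T$ with success at $T$, using the coupling of Lemma \ref{mono}. On $\{\tau>T\}$ the rewards differ only if both a completion by the firm and a rival's success fall in $(t,T]$. This has probability $O((T-t)^2)$. When $m$ rivals hold, one of them completes at rate $m\mu$, and the reward (\ref{reward}) is then $P/(m+1)$. The event $\{t<\tau\le T\}$ therefore gives
\[
V(t)-V(T)=(T-t)\,\mu e^{-(n-1)HT}\,Y(T)\,S'(Y(T))+o(T-t).
\]
So the left derivative of $V(t)-ke^{Ht}$ at $T$ is
\[
-\mu e^{-(n-1)HT}\,Y(T)\,S'(Y(T))-kHe^{HT}.
\]
As $\alpha\to1$ this tends to $-\mu e^{-(n-1)HD}\rho_0S'(\rho_0)>0$. Since $V(T)=ke^{HT}$, for $\alpha$ close to $1$ we have $e^{-Ht}V(t)<k$ on an interval just before $T$. This contradicts Lemma \ref{exit}(b). \qed

\end{document}
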